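# Quantum Ergodicity of Spherically Truncated Koopman Layers in Generic Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

A Koopman layer is the exponential of a Koopman generator truncated to finitely many Fourier modes. We study the bulk of its spectrum when the modes fill a large ball. Take any smooth incompressible flow on $\mathbb T^d$, $d\ge2$, whose derivative is unbounded along almost every orbit, and write it in Baire-generic volume-preserving coordinates. We prove that the correlations of the layer converge to those of a Markov process that jumps in space whenever it reaches the frequency cutoff. We deduce quantum ergodicity in every spectral band satisfying an explicit connectedness condition. There, all but a vanishing fraction of the eigenvectors spread according to a spatial density determined by their frequency and the local speed. The flow need not be ergodic and may be integrable. Under a dissipative perturbation that vanishes arbitrarily slowly, the rescaled eigenvalues in such a band concentrate on an explicit curve.

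## 1 Introduction

Koopman methods infer properties of a dynamical system from the spectrum of a finite matrix. In the deep Koopman-layered model of Hashimoto and Iwata (2024), each layer is the exponential of a Fourier truncation of a generator, built from Toeplitz and diagonal matrices. They use the eigenvalues of the layers to recognize measure preservation and damping. Their evidence is numerical, and it raises a basic question: what do the eigenvalues and eigenvectors of a large layer converge to?

Existing theory does not answer this question. Korda and Mezić (2018) proved strong convergence of Galerkin approximations, which says little about a typical eigenpair. Colbrook and Townsend (2024) detect spurious eigenpairs through their residuals, but do not give their law. Szegő-type theorems give the eigenvalue distribution of the generator after division by the cutoff (Golinskii and Serra-Capizzano, 2007). This scaling erases the real parts, which determine the moduli of the eigenvalues of the layer. Čukarska et al. (2026) still list spectral convergence of generator approximations as unresolved.

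The closest results come from semiclassical analysis. Quantum ergodicity derives equidistribution of eigenfunctions from classical ergodicity (Shnirelman, 1974; Colin de Verdière, 1985; Zelditch, 1987), and Sjöstrand (2000) proved the corresponding concentration of damping rates. Jakobson, Safarov and Strohmaier (2015) treated rays that split at discontinuities of a metric. An appendix to their paper by Colin de Verdière shows that splitting can itself create ergodicity. We borrow their strategy of excluding rays that recombine.

A sharp cutoff in frequency is not covered by these works. Its nonlocal effects have been observed in truncated fluid equations (Ray et al., 2011) and analyzed for a truncated momentum operator (Cunden, Facchi and Ligabò, 2023). Scattering for Toeplitz operators of finite multiplicity was developed by Sobolev and Yafaev (2022), following Rosenblum (1965). A spherical cutoff leads to infinite multiplicity.

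In this work, we show that the truncation itself makes the layer ergodic. At the cutoff, a wave packet splits along a straight line in the state space. For a ball of modes, almost all these lines are dense in the torus. The paper makes three contributions, each for incompressible flows with almost everywhere unbounded derivative, in generic coordinates.

- We identify the limit of the layer as a Markov jump process (Theorem 3).
- We prove quantum ergodicity in bands satisfying a connectedness condition, without assuming ergodicity of the flow (Theorem 4). To our knowledge, no such theorem was known for Galerkin truncations of Koopman generators.
- We obtain the limiting damping rates in these bands under weak dissipation (Corollary 7). They depend only on the joint distribution of speed and divergence.

## 2 Preliminary

**Notations.** Let $d\ge2$, and give $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ its probability measure $dx$. Let $Y=\mathbb T^d\times\{|\xi|<1\}$, with uniform probability measure $dy$. For an integer $K$, put
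$$N=\{n\in\mathbb Z^d:|n|\le K\}.$$
For matrices indexed by $N$, write $\operatorname{tr}=|N|^{-1}\operatorname{Tr}$ and $\|A\|_2^2=\operatorname{tr}A^*A$. For $a\in C^\infty(\overline Y)$, let
$$\operatorname{Op}(a)=[\hat a(n-l,l/K)]_{n,l\in N},$$
where the Fourier coefficients are taken in $x$. If $a$ depends only on $x$, this is a multilevel Toeplitz matrix. Hausdorff measure of dimension $k$ is denoted by $\mathcal H^k$.

**Koopman layer.** Let $f_K\to f$ in $C^\infty$ be real vector fields. For example, $f_K$ may equal $f$ or be a trigonometric polynomial approximating it. The truncation of the generator $f_K\cdot\nabla$ is
$$\mathbf L=[\,i\,\hat f_K(n-l)\cdot l\,]_{n,l\in N}=\sum_{k=1}^dA^kD_k,$$
with $A^k$ Toeplitz and $D_k=\operatorname{diag}(il_k)$. The layer is $e^{\mathbf L}$. We have $\mathbf L=i\mathbf H+\mathbf V$ with Hermitian matrices
$$\mathbf H_{n,l}=\hat f_K(n-l)\cdot\frac{n+l}2,\qquad \mathbf V=-\tfrac12\operatorname{Op}(\operatorname{div}f_K).$$

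Let $(\varphi_j)$ be any orthonormal basis in which $\mathbf L$ is upper triangular, with diagonal entries $\lambda_j$. If $\operatorname{div}f_K=0$, it is an eigenbasis. Put $E_j=\operatorname{Im}\lambda_j/K$.

**Cotangent flow.** Let $g_t$ be the flow of $f$. The energy $p(x,\xi)=f(x)\cdot\xi$ generates the volume-preserving flow
$$\Phi_t(x,\xi)=(g_t(x),\,Dg_t(x)^{-\mathsf T}\xi).$$
We call $f$ *stretching* if $\operatorname{div}f=0$ and, for almost every $x$, $\|Dg_t(x)\|$ is unbounded in each time direction. The covectors at such an $x$ that stay bounded in a given time direction form a proper subspace. A stretching field is nonzero almost everywhere, because $Df=0$ at almost every zero.

This property is invariant under volume-preserving changes of coordinates. It holds when there is a positive Lyapunov exponent almost everywhere. It also holds for every analytic Morse stream function on $\mathbb T^2$: on each annulus of closed orbits, the period is analytic and diverges at a separatrix.

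## 3 Jump process at the frequency cutoff

In Sections 3 and 4, $f$ is stretching. Proofs are collected in Appendix A.

### 3.1 Chords and jumps

On $\partial Y$, put $b=\xi\cdot\dot\xi=-\xi\cdot\nabla_xp$. Points with $b>0$ are *exit points*, and points with $b<0$ are *entry points*. A *chord* is a trajectory that runs inside $Y$ from an entry point to an exit point. Let $\mu$ be the flux measure $|b|\,dx\,d\xi$, divided by the volume of the unit ball.

Trapped trajectories form a null set by stretching. Trajectories tangent to $\partial Y$ form a null set by Sard's theorem applied to $(t,z)\mapsto\Phi_tz$. Thus chords fill $Y$ up to a null set, with $dy=d\mu\,dt$.

Two entry or exit points are *related* if they have the same $\xi$, have the same energy, and lie on the same line $x+\mathbb R\xi$. Locally, $\mu$ is a multiple of $dp\,dx^\perp d\xi$, so injective maps between related points preserve $\mu$.

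To assign probabilities to jumps, fix $(x,\xi)\in\partial Y$ and put $\alpha(s)=p(x-s\xi,\xi)$. Then $J_-=\{\alpha'>0\}$ parametrizes exit points, and $J_+=\{\alpha'<0\}$ parametrizes entry points. On $L^2(\mathbb R)$, let
$$u=-i\,d/ds,\qquad \Pi=1_{u\ge0},\qquad T=\Pi\alpha\Pi.$$

**Lemma 1.** *The strong limits $W_\pm=\lim_{t\to\pm\infty}e^{itT}\Pi e^{-it\alpha}$ exist on $L^2(J_\pm)$. The operator $S=W_+^*W_-$ decomposes into matrices*
$$S(E):\ell^2(J_-\cap\alpha^{-1}(E))\to\ell^2(J_+\cap\alpha^{-1}(E)).$$
*For every $\xi$ and almost every $(x,E)$, this matrix is unitary and has no zero entry.*

For an exit point $z$ and a related entry point $z'$, put $q(z',z)=|S_{z'z}|^2$. Define $Z_t$ as follows. Start from a uniform point of $Y$ and follow $\Phi_t$. At each exit point $z$, jump to $z'$ with probability $q(z',z)$.

Since $q$ is doubly stochastic, the Markov chain of successive chords preserves the finite measure $\mu$. The process $Z_t$ is its suspension flow. Hence it is stationary and makes finitely many jumps in finite time.

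### 3.2 Limit of the Koopman layer

A *chain* is a finite sequence of entry or exit points whose steps alternate between passing to the other end of a chord and passing to a different related point. Put
$$\Omega_E=\{\xi\in S^{d-1}:\min_xp(x,\xi)<E<\max_xp(x,\xi)\}.$$
Call $\xi\in\Omega_E$ *good* if some chord with an end $(x,\xi)$ of energy $E$ has the following property: as $x$ varies in $\{p(\cdot,\xi)=E\}$, the frequency of the other end defines a local diffeomorphism into $S^{d-1}$.

We call a stretching field *regular* if the following hold.

- **(R1)** For $\mu$-almost every starting point, no chain repeats a point.
- **(R2)** For almost every $E$, the points of $\Omega_E$ that are not good form an $\mathcal H^{d-2}$-null set.

These conditions can always be met by a choice of coordinates. Let $\mathcal D$ be the group of smooth volume-preserving diffeomorphisms of $\mathbb T^d$, with the $C^\infty$ topology.

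**Proposition 2.** *For every smooth stretching field $f_0$, the field $\chi_*f_0$ is regular for all $\chi$ in a residual subset of $\mathcal D$.*

Such a $\chi$ can be arbitrarily close to the identity, and it changes the Koopman generator only by a unitary equivalence.

**Theorem 3.** *If $f$ is regular, then for $a,c\in C^\infty(\overline Y)$ and $t\ge0$,*
$$\lim_{K\to\infty}\operatorname{tr}\big(e^{t\mathbf L}\operatorname{Op}(a)e^{-t\mathbf L}\operatorname{Op}(c)\big)=\mathbb E[a(Z_t)c(Z_0)].$$

In particular, the jumps occur at a rate that does not decrease as the resolution grows.

## 4 Quantum ergodicity

A *connected band* is an open interval $I$ such that $\Omega_E$ is nonempty and connected for every $E\in I$. For example, let
$$E_0=\min_{|\xi|=1}\max_x f(x)\cdot\xi.$$
If $E_0>0$, then $(-E_0,E_0)$ is a connected band, because $\Omega_E$ is the whole sphere there. This holds in all coordinates if $f$ has a nondegenerate zero.

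Let $\langle a\rangle_E$ be the conditional mean of $a$ on $Y$ given $p=E$. It is continuous for $0<|E|<\max|f|$, and its value at $E=0$ will not matter. Slicing the ball shows that, if $a$ depends only on $x$,
$$\langle a\rangle_E=\int a\,w_E\,dx,\qquad 
w_E(x)=\frac{c_E}{|f(x)|}\Big(1-\frac{E^2}{|f(x)|^2}\Big)_+^{(d-1)/2},\tag{1}$$
where $c_E$ makes $w_E$ a probability density. The following is our main result.

**Theorem 4.** *Let $f_0$ be a smooth stretching field on $\mathbb T^d$, $d\ge2$. For $\chi$ in a residual subset of $\mathcal D$, the field $f=\chi_*f_0$ has the following property. For every sequence $f_K\to f$ in $C^\infty$, every connected band $I$, and every $a\in C^\infty(\overline Y)$,*
$$\lim_{K\to\infty}\frac1{|N|}\sum_{j:\,E_j\in I}\big|\langle\varphi_j,\operatorname{Op}(a)\varphi_j\rangle-\langle a\rangle_{E_j}\big|^2=0.$$
*The conclusion holds for every regular $f$.*

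**Remark.** The true generator commutes with the indicator of every invariant set. On $\mathbb T^2$, with a Morse stream function, it decomposes over the closed streamlines. By (1), typical eigenvectors of the layer ignore this decomposition. Their intensity is spread over the whole region $\{|f|>|E_j|\}$.

Theorem 4 follows from Theorem 3 and the next proposition.

**Proposition 5.** *Let $f$ be regular and let $I$ be a connected band. On $\{p\in I\}$, every bounded invariant function of $Z_t$ is almost everywhere a function of $p$.*

## 5 Eigenvalues of the Koopman layers

The eigenvalues of the layer have moduli $e^{\operatorname{Re}\lambda_j}$. Their logarithmic average at each frequency can be computed for any flow.

**Proposition 6.** *For every smooth real $f$, every sequence $f_K\to f$ in $C^\infty$, and every continuous $\phi$,*
$$\frac1{|N|}\sum_j\phi(E_j)\to\int_Y\phi(p)\,dy,\qquad
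\frac1{|N|}\sum_j\phi(E_j)\operatorname{Re}\lambda_j\to-\frac12\int_Y\phi(p)\operatorname{div}f\,dy.$$

The first limit is the known Szegő-type law. For weak dissipation, quantum ergodicity upgrades the second to a statement about individual eigenvalues.

**Corollary 7.** *Let $f$ be regular, let $f_K\to f$ in $C^\infty$, and let $I$ be a connected band. Suppose that $\operatorname{div}f_K=\epsilon_Kh_K$, where $0<\epsilon_K\to0$ and $h_K$ converges uniformly to a smooth function $h$. Then*
$$\frac1{|N|}\sum_{j:\,E_j\in I}\Big|\frac{\operatorname{Re}\lambda_j}{\epsilon_K}-\gamma(E_j)\Big|^2\to0,
\qquad \gamma(E)=-\frac12\int h\,w_E\,dx.$$

No rate is imposed on $\epsilon_K$. The perturbation may therefore be far larger than the mean eigenvalue spacing, which is of order $K^{1-d}$.

**Remark.** The curve $\gamma$ can report damping that is absent from the dynamics. The field $f_K=(1+\epsilon_K\psi)f$ preserves the density $(1+\epsilon_K\psi)^{-1}$, so its true Koopman spectrum lies on the unit circle. Here $h=f\cdot\nabla\psi$. Unless $w_E$ is invariant under the flow, some smooth $\psi$ gives $\gamma(E)\ne0$.

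## 6 Conclusion and limitation

For stretching flows in generic coordinates, a spherical cutoff adds jumps that erase the invariant sets of the flow. In connected bands, this determines the distribution of almost all eigenvectors and, under weak dissipation, almost all damping rates.

The results concern the bulk of the spectrum, and leave room for $o(|N|)$ eigenpairs that describe the flow accurately. They do not cover box-shaped index sets, whose normal lines are closed. They assume $f_K\to f$ and make no claim about training. Proposition 2 does not exhibit an explicit $\chi$. For dissipation of fixed size, we prove only the average law of Proposition 6.

## References

- A. Böttcher and B. Silbermann. *Analysis of Toeplitz Operators*, 2nd ed. Springer, 2006.
- M. Colbrook and A. Townsend. Rigorous data-driven computation of spectral properties of Koopman operators for dynamical systems. *Comm. Pure Appl. Math.*, 2024.
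- Y. Colin de Verdière. Ergodicité et fonctions propres du laplacien. *Comm. Math. Phys.*, 1985.
- A. Čukarska et al. Data-driven random-feature approximation of Koopman generators of nonlinear continuous-time systems. arXiv:2610.39897, 2026.
- F. D. Cunden, P. Facchi and M. Ligabò. The semiclassical limit of a quantum Zeno dynamics. *Lett. Math. Phys.*, 2023.
- H. Federer. *Geometric Measure Theory*. Springer, 1969.
- P. Gérard and É. Leichtnam. Ergodic properties of eigenfunctions for the Dirichlet problem. *Duke Math. J.*, 1993.
- L. Golinskii and S. Serra-Capizzano. The asymptotic properties of the spectrum of nonsymmetrically perturbed Jacobi matrix sequences. *J. Approx. Theory*, 2007.
- Y. Hashimoto and T. Iwata. Deep Koopman-layered model with universal property based on Toeplitz matrices. arXiv:2410.02199, 2024.
- D. Jakobson, Y. Safarov and A. Strohmaier. The semiclassical theory of discontinuous systems and ray-splitting billiards. *Amer. J. Math.*, 2015.
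- M. Korda and I. Mezić. On convergence of extended dynamic mode decomposition to the Koopman operator. *J. Nonlinear Sci.*, 2018.
- S. S. Ray, U. Frisch, S. Nazarenko and T. Matsumoto. Resonance phenomenon for the Galerkin-truncated Burgers and Euler equations. *Phys. Rev. E*, 2011.
- M. Rosenblum. A concrete spectral theory for self-adjoint Toeplitz operators. *Amer. J. Math.*, 1965.
- A. Shnirelman. Ergodic properties of eigenfunctions. *Uspekhi Mat. Nauk*, 1974.
- J. Sjöstrand. Asymptotic distribution of eigenfrequencies for damped wave equations. *Publ. RIMS*, 2000.
- A. Sobolev and D. Yafaev. Multichannel scattering theory for Toeplitz operators with piecewise continuous symbols. *Anal. PDE*, 2022.
- S. Zelditch. Uniform distribution of eigenfunctions on compact hyperbolic surfaces. *Duke Math. J.*, 1987.

# Appendix

## A Proofs

Fix a smooth nondecreasing function $\theta$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\theta_M(u)=\theta(u/M)$.

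### A.1 Proof of Lemma 1

**Wave operators.** Let $\psi\in C_c^\infty(J_\pm)$, $\pm t\ge0$ and $r\ge0$. Nonstationary phase gives
$$\|(1-\Pi)e^{-it\alpha+irs}\psi\|=O((1+|t|+r)^{-2}).$$
The derivative of $e^{itT}\Pi e^{-it\alpha}$ is $-ie^{itT}\Pi\alpha(1-\Pi)e^{-it\alpha}$. Integrating it (Cook's method) shows that $W_\pm$ exist, are isometries, and satisfy $TW_\pm=W_\pm\alpha$. It also gives
$$\|(W_\pm-1)e^{irs}\psi\|\to0\qquad(r\to\infty).\tag{2}$$
The map $\psi\mapsto\psi/\sqrt{|\alpha'|}$ identifies $L^2(J_\pm)$ with $\int^\oplus\ell^2(J_\pm\cap\alpha^{-1}(E))\,dE$. Since $S\alpha=\alpha S$, the operator $S$ decomposes as stated.

**Nonzero entries.** Let $\omega=E+i\eta$ with $\eta>0$. Define
$$\mathcal C\phi(s)=\frac1{2\pi i}\int\Big(\frac1{r-s-i0}-\frac r{1+r^2}\Big)\phi(r)\,dr,$$
and put $\kappa_\omega=\exp\mathcal C\log(\alpha-\omega)$ and $\tilde\kappa_\omega=(\alpha-\omega)/\kappa_\omega$. The bounded symbol $\alpha-\omega$ lies in a half-plane at positive distance from $0$. For such symbols, the Wiener–Hopf inversion formula (Böttcher and Silbermann, 2006, Chapters 2 and 5) states that
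$$G_\omega:=(T-\omega)^{-1}\Pi=\kappa_\omega^{-1}\Pi\tilde\kappa_\omega^{-1}.$$
Off the diagonal, its kernel is therefore
$$G_\omega(s',s)=\frac{\tilde\kappa_\omega(s')\kappa_\omega(s)}{2\pi i\,(s-s')(\alpha(s')-\omega)(\alpha(s)-\omega)}.\tag{3}$$

Fix a compact subset of $J_-$. We claim that $\kappa_\omega$ is bounded there for bounded $\omega$, and that for almost every $E$ it converges uniformly, as $\eta\to0$, to a function without zeros.

Choose $\phi\in C_c^\infty(J_-)$ equal to $1$ near this set. Then
$$\partial_\omega\,\mathcal C(\phi\log(\alpha-\omega))=-i\int_0^\infty e^{it\omega}\,\mathcal C(\phi e^{-it\alpha})\,dt.$$
This is uniformly bounded by nonstationary phase, since $-t\alpha'<0$ on the support of $\phi$. Thus this part of $\log\kappa_\omega$ extends continuously to real $\omega$.

The real part of $\mathcal C((1-\phi)\log(\alpha-\omega))$ involves only $\arg(\alpha-\omega)$, so it is bounded. This term converges uniformly whenever $\int|\log|\alpha(r)-E||\,(1+r^2)^{-1}dr<\infty$, which holds for almost every $E$ by Fubini's theorem. The claim follows. The same argument applies to $\tilde\kappa_\omega$ on $J_+$.

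Let $\psi\in C_c^\infty(J_-)$ and $\psi'\in C_c^\infty(J_+)$. Write each wave operator as an Abel limit with weight $2\eta e^{-2\eta|t|}$. The spectral theorem and a residue computation give
$$\langle\psi',S\psi\rangle=\lim_{\eta\to0}\frac{2i\eta^2}\pi\int\big\langle\psi',(\alpha-\bar\omega)^{-1}G_\omega(\alpha-\bar\omega)^{-1}\psi\big\rangle\,dE.$$
Large $|E|$ contribute $O(\eta^2)$. Inserting (3) produces two Poisson kernels, so dominated convergence yields
$$S(E)_{s's}=\frac{\tilde\kappa_{E+i0}(s')\,\kappa_{E+i0}(s)}{(s-s')\sqrt{|\alpha'(s)\alpha'(s')|}}\ne0.$$

**Covariant operators.** Now let $x$ vary, with $\xi$ fixed. Call a bounded measurable family $R=(R_x)$ of operators on $L^2(\mathbb R)$ *covariant* if replacing $x$ by $x-r\xi$ amounts to translating $s$ by $r$. Equivalently, its Fourier series in $x$ has the form
$$R=\sum_{m\in\mathbb Z^d}e^{im\cdot(x-s\xi)}R_m(u).\tag{4}$$
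Suppose that $0\le R\le\Pi$ and $[R,T]=0$. Then $R^\pm=W_\pm^*RW_\pm$ commute with $\alpha$, so they decompose into matrices $R^\pm(E)$.

As $M\to\infty$, every weak limit point of $\int\theta_M'(r)e^{-irs}Re^{irs}\,dr$ is multiplication by a function $\sigma(x-s\xi)$, where $\hat\sigma(m)$ is the corresponding limit of $\int\theta_M'R_m$. Apply (2) to $\psi$ supported in one component of $J_\pm$. It shows that, on $\{b\ne0\}$, $\sigma$ is given by the diagonal entries of $R^\pm(E)$. Consequently, for smooth $\phi$,
$$\lim_{M\to\infty}\sum_m\widehat{\phi b}(-m)\int\theta_M'R_m\,du=\int\phi\, b\,\sigma\,dx.\tag{5}$$

**Unitarity.** The function $R_m(u)$ vanishes unless $u\ge\max(0,m\cdot\xi)$. The zeroth Fourier coefficient of $[R,T]=0$ therefore reads
$$\sum_m\hat p(-m)\big(R_m(u+m\cdot\xi)-R_m(u)\big)=0$$
for almost every $u\in\mathbb R$. Integrate against $1-\theta_M$ and let $M\to\infty$. By (5), $\int b\sigma\,dx=0$.

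Take $R=W_+W_+^*$. Then $0\le\sigma\le1$, and $\sigma=1$ on $\{b<0\}$. Since $\int b\,dx=0$, also $\sigma=1$ on $\{b>0\}$. Hence the positive contraction $S^*S$ has unit diagonal and equals the identity. Exchanging the signs gives $SS^*=1$. ∎

In particular, $W_+$ and $W_-$ have the same range. Every $R$ as above therefore satisfies
$$R^+=SR^-S^*.\tag{6}$$

### A.2 The boundary law

Fix a free ultrafilter on the integers $K$, and take limits along it. Our final limits do not depend on the ultrafilter, so they are ordinary limits.

Norm-bounded sequences of matrices, modulo those with $\lim\|\cdot\|_2=0$, form a von Neumann algebra $\mathcal M$ with trace $\tau=\lim\operatorname{tr}$. Only $o(|N|)$ indices lie within a bounded distance of the cutoff. Thus $\operatorname{Op}$ asymptotically preserves products and adjoints, and $\operatorname{tr}\operatorname{Op}(a)\to\int a\,dy$. It extends to a trace-preserving embedding $L^\infty(Y)\subset\mathcal M$, under which $\mathbf H/K$ represents $p$. These facts hold for any smooth $f$.

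Let $\mathsf E:\mathcal M\to L^\infty(Y)$ be the conditional expectation, and put $U_t=e^{-it\mathbf H}$.

**Lemma 8.** *Let $\rho\in\mathcal M$ with $0\le\rho\le1$, and put $F(t,\cdot)=\mathsf E(U_t\rho U_t^*)$. Inside $Y$, $F$ is transported by $\Phi_t$, so it has boundary values at the ends of chords. For almost every $t$ and entry point $z'$, there is a matrix $0\le R^-\le1$, indexed by the exit points $z$ related to $z'$, such that*
$$R^-_{zz}=F(t,z),\qquad F(t,z')=(SR^-S^*)_{z'z'}.$$

**Proof.** We adapt the commutator method for boundary values of semiclassical measures (Gérard and Leichtnam, 1993). Represent $\rho$ by matrices between $0$ and $1$, put $\rho(t)=U_t\rho U_t^*$, and extend the entries by zero outside $N$. Let $\partial_\Phi$ denote differentiation along $\Phi_t$.

For $a\in C_c^\infty(Y)$, Taylor expansion of the entries gives
$$i[\mathbf H,\operatorname{Op}(a)]=\operatorname{Op}(\partial_\Phi a)+o(1)$$
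in norm. Hence the functions $\operatorname{tr}(\rho(t)\operatorname{Op}(a))$ are uniformly Lipschitz in $t$, and $F$ is a weakly continuous solution of $(\partial_t+\partial_\Phi)F=0$. This proves the transport statement.

*The limit near the cutoff.* Put $u_l=K-|l|$. The measures
$$K^{1-d}\sum_{l\ne0}\delta_{(l/|l|,\,u_l)}$$
converge vaguely to $d\xi\,du$. Indeed, apply Poisson summation to a smooth test function. By stationary phase, the nonzero frequencies contribute $O(K^{(1-d)/2})$.

Weight these measures by $\rho(t)_{l+m,l}$ and multiply by $dt$. The limits have bounded densities $R_m(t,\xi,u)$. For each $(t,\xi)$, define $R$ by (4).

In the variables $(k,u)$ dual to $(x,s)$, both $R$ and $T$ preserve $u_0=u+k\cdot\xi$. At fixed $u_0$, the matrix of $R$ is $[R_{k'-k}(u_0-k\cdot\xi)]_{k',k}$. Since $u_{l+k}=u_l-k\cdot l/|l|+O(1/K)$, this is a weak limit of the matrices $[\rho(t)_{l+k',l+k}]_{k',k}$. Therefore $0\le R\le\Pi$.

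The corresponding entries of $\mathbf H/K$ converge to those of $T$, and they decay rapidly off the diagonal. Moreover, $[\mathbf H/K,\rho(t)]=i\dot\rho(t)/K$ tends to zero as a distribution in $t$. Hence $[T,R]=0$ for almost every $(t,\xi)$.

By (6), it remains to identify the function $\sigma$ associated with $R$ with the boundary value of $F$.

*Matching the two limits.* Let $\phi(t,x,\xi)$ be real, smooth, and compactly supported in time. Assume that its support lies in a small flow box at an entry or exit point. Put $A=\operatorname{Op}(\phi)\operatorname{diag}\theta_M(u_l)$. Then
$$i[\mathbf H,A]=\operatorname{Op}(\partial_\Phi\phi)-K\operatorname{Op}(\phi b)\operatorname{diag}\theta_M'(u_l)+\mathcal E,$$
where the absolute values of the entries of $\mathcal E$ sum to $O(K^d/M)+o(K^d)$ for fixed $M$.

To check this, expand the contribution of the $m$th diagonal of $\mathbf H$ and the $m'$th diagonal of $A$. Its coefficient decays rapidly in $(m,m')$. The second-order remainder in $\theta_M$ is $O(K|m|^2/M^2)$ on $O((M+|m|)K^{d-1})$ columns. Terms lost by truncation are $O(K)$ and require $M\le u_l\le|m'|$. All other remainders sum to $o(K^d)$.

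Integrate $\frac d{dt}\operatorname{Tr}(\rho(t)A)$ over $t$ and divide by $K^d$. Let $K\to\infty$ and then $M\to\infty$. By (5),
$$\int F\,(\partial_t+\partial_\Phi)\phi\;dt\,dx\,d\xi=\int_{\mathbb R\times\partial Y}\sigma\,\phi\,b\;dt\,dx\,d\xi.$$
Green's formula gives $\sigma=F$ on $\{b\ne0\}$. ∎

### A.3 Proof of Theorem 3

Left and right multiplication on $L^2(\mathcal M)$ define a projection-valued measure $\mathsf P$ on $Y\times Y$, with $\mathsf P(A\times B)X=1_AX1_B$. Put $\nu_X(\cdot)=\|\mathsf P(\cdot)X\|_2^2$. Since $\|\mathbf V\|\to0$, the sequence $e^{t\mathbf L}$ represents $U_t^*$. We must therefore show that $\nu_{U_t}$ is the law of $(Z_t,Z_0)$.

Suppose that $\Gamma=\{(y',y):\pi'(y')=\pi(y)\}$ for partially defined Borel maps into a standard Borel space. Along refining finite partitions $(C_i)$ that separate points,
$$\mathsf P(\Gamma)X=\lim\sum_i1_{\pi'^{-1}C_i}\,X\,1_{\pi^{-1}C_i}\quad\text{in }L^2.\tag{7}$$
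For such $\Gamma$, the projection $\mathsf P(\Gamma)$ preserves contractions.

**Step 1: one time step.** Fix $\delta>0$. Let $\Gamma_\delta$ consist of the pairs $(y',y)$ joined by a path of duration $\delta$ with at most one jump, and put $X=\mathsf P(\Gamma_\delta)U_\delta$.

The element $X$ is a contraction. To see this, cut each dense line $x+\mathbb R\xi$ where it crosses the disc of radius $\eta$ centered at $0$ and orthogonal to $\xi$. Label a jump by its time, frequency, energy and preceding cut point. Label a path without a jump by its endpoint. Paths whose jump crosses no cut give a set to which (7) applies. As $\eta\downarrow0$, these sets increase to $\Gamma_\delta$, apart from a null set of lines.

Split $\Gamma_\delta$ into countably many disjoint graphs of injective measure-preserving maps $\beta$, one of which is the flow without a jump. Put $X_\beta=\mathsf P(\operatorname{graph}\beta)U_\delta$. These are contractions with
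$$aX_\beta=X_\beta(a\circ\beta),\qquad X=\sum_\beta X_\beta\ \text{ in }L^2.$$

If no point of $B$ exits before time $\delta$, Lemma 8 with $\rho=1_B$ gives $U_\delta1_B=1_{\Phi_\delta B}U_\delta$. Thus $X1_B=U_\delta1_B$, and the piece without a jump transports densities exactly.

**Step 2: one jump.** For an entry point $z'$, let $e_\delta(z')$ be the sum of $q(z',z)$ over those $z$ whose chords last at most $\delta$. It tends to $0$ with $\delta$. We claim that, if the path from $y$ to $\beta y$ jumps from $z$ to $z'$, then for $0\le\rho\le1$,
$$\mathsf E(X_\beta\rho X_\beta^*)(\beta y)\ge q(z',z)\,\mathsf E(\rho)(y)-2\sqrt{e_\delta(z')}\quad\text{a.e.}\tag{8}$$

Partition the domain of $\beta$ into sets $B_i$. Let $F_i$ be the density in Lemma 8 for $1_{B_i}\rho1_{B_i}$. By (7),
$$\tau(X_\beta\rho X_\beta^*)=\lim\sum_i\int_{B_i}F_i(\delta,\beta y)\,dy.$$
For $y\in B_i$, the integrand is $(SR^-S^*)_{z'z'}$, where $R^-_{zz}=\mathsf E(\rho)(y)$.

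Consider another related exit point whose chord lasts longer than $\delta$. Tracing it back to time $0$ gives a point different from $y$. Once the partition separates these two points, the corresponding diagonal entry of $R^-$ vanishes, and by positivity so do its row and column. The rows of $S$ are unit vectors. The triangle inequality for the seminorm defined by $R^-$ therefore gives
$$\liminf F_i(\delta,\beta y)^{1/2}\ge\big(q(z',z)\mathsf E(\rho)(y)\big)^{1/2}-e_\delta(z')^{1/2}.$$
Fatou's lemma proves the integrated form of (8). Restricting $\beta$ to arbitrary Borel subsets proves (8).

**Step 3: many time steps.** The points that exit within time $\delta$ have measure at most $\delta\mu\{b>0\}$. Apply (8) with $\rho=1$, discard negative lower bounds, and use $dy=d\mu\,dt$. Since $\sum_{z'}q(z',z)=1$, Fatou's lemma shows that the pieces with one jump have total squared norm at least $\delta(\mu\{b>0\}-o(1))$. Hence
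$$\|U_\delta-X\|_2^2=1-\|X\|_2^2=o(\delta).$$
The right support of $U_\delta-X$ has trace $O(\delta)$. By the Cauchy–Schwarz inequality, its trace norm is $o(\delta)$.

Take $\delta=t/n$. Since $X$ is a contraction, telescoping gives $\|U_t-X^n\|_1\to0$. Thus $X^n\to U_t$ in $L^2$, and $\nu_{X^n}\to\nu_{U_t}$ in total variation.

Expand $X^n$ as an iterated $L^2$ sum of products $X_{\beta_n}\cdots X_{\beta_1}$. Each product is supported on the graph of $\beta_n\circ\cdots\circ\beta_1$. By (R1), these graphs are disjoint up to null sets, since two paths that separate and meet again produce a closed chain.

Iterating (8), the weight that $\nu_{X^n}$ assigns to a path is at least
$$\prod q(z',z)-2\sum\sqrt{e_\delta(z')},$$
where the product and sum run over its jumps. For large $n$, a fixed path has at most one jump in each time step, and this bound tends to its probability. By Fatou's lemma, $\nu_{U_t}$ dominates the law of $(Z_t,Z_0)$. Both are probability measures, so they are equal. ∎

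### A.4 Proofs for Sections 4 and 5

**Proof of Proposition 5.** An invariant function is constant along almost every chord. Since $q>0$, its boundary values agree at related points.

For almost every $\xi$, the linear flow $x\mapsto x+s\xi$ is ergodic. The set $\{x:p(x,\xi)=E,\ b\ne0\}$ is transverse to this flow. The boundary value is therefore almost everywhere constant on this set, and we denote the constant by $G(\xi,E)$.

Fix a typical $E\in I$ and a good $\xi_0$. Near the chord in the definition of goodness, the frequencies $(\xi,\xi')$ of the two ends are coordinates on the chords of energy $E$. Thus $G(\xi,E)=G(\xi',E)$ for almost every pair in a product of open sets. It follows that $G(\cdot,E)$ is almost everywhere constant near $\xi_0$.

The good set is open. By (R2), it has full measure and is connected, because a relatively closed $\mathcal H^{d-2}$-null set cannot disconnect a connected $(d-1)$-manifold. Hence $G$ depends only on $E$. ∎

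**Proof of Proposition 6.** Let $\Delta$ take the diagonal part in the basis $(\varphi_j)$. Then $\Delta\mathbf H=\operatorname{diag}(\operatorname{Im}\lambda_j)$ and $\Delta\mathbf V=\operatorname{diag}(\operatorname{Re}\lambda_j)$. Since $i\mathbf H+\mathbf V$ is triangular, corresponding off-diagonal entries of $\mathbf H$ and $\mathbf V$ have equal moduli. Hence
$$\|\mathbf H-\Delta\mathbf H\|_2\le\|\mathbf V\|_2.\tag{9}$$
It follows that $\operatorname{diag}(E_j)$ represents $p$ in $\mathcal M$. The two limits are $\tau(\phi(p))$ and $\tau(\phi(p)\mathbf V)$. ∎

**Proof of Theorem 4.** By Proposition 2, it suffices to treat regular $f$. We may take $a$ real. Let $\bar a$ be its projection onto the invariant functions of $Z_t$. Theorem 3 and the mean ergodic theorem give
$$\Big\|\frac1r\int_0^rU_t^*aU_t\,dt-\bar a\Big\|_2^2
=\mathbb E\Big|\frac1r\int_0^ra(Z_t)\,dt-\bar a(Z_0)\Big|^2\to0$$
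as $r\to\infty$.

Here $\|\mathbf V\|\to0$. By (9) and Duhamel's formula, $U_t$ has a diagonal representative. Thus $\Delta(U_t^*aU_t)=\Delta a$, and so $\Delta a=\Delta\bar a$.

Let $\phi\in C_c(I\setminus\{0\})$. Since $p$ is invariant, Proposition 5 gives $\phi(p)\bar a=\phi(p)\langle a\rangle_p$. This is a continuous function of $p$, and $p$ is represented by $\operatorname{diag}(E_j)$. Therefore
$$\frac1{|N|}\sum_j|\phi(E_j)|^2\,\big|\langle\varphi_j,\operatorname{Op}(a)\varphi_j\rangle-\langle a\rangle_{E_j}\big|^2\to0.$$
The law of $p$ has no atoms. By Proposition 6, we may let $\phi$ increase to the indicator of $I\setminus\{0\}$. ∎

**Proof of Corollary 7.** We have $\operatorname{Re}\lambda_j=-\frac12\epsilon_K\langle\varphi_j,\operatorname{Op}(h_K)\varphi_j\rangle$ and $\|\operatorname{Op}(h_K-h)\|\le\|h_K-h\|_\infty$. Apply Theorem 4 with $a=h$. ∎

### A.5 Proof of Proposition 2

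We use two standard tools.

*Parametric transversality.* Consider $k$ equations in $\chi$ and finitely many real unknowns, depending continuously on $\chi$ in $C^\infty$ and smoothly along smooth families. For residual $\chi$, the solutions at which the full differential is onto lie in a submanifold of codimension $k$. Locally, transversality on a compact set is open, and it is dense by Sard's theorem in a finite-dimensional family. Countably many neighborhoods suffice below.

*Eilenberg's inequality* (Federer, 1969, 2.10.25). For a Lipschitz map $\pi$ between Euclidean spaces,
$$\int^*\mathcal H^k(A\cap\pi^{-1}\zeta)\,d\mathcal H^m(\zeta)\le C\,\mathcal H^{k+m}(A).$$

Write $f=\chi_*f_0$. We vary $\chi$ to $\exp(\epsilon v)\circ\chi$, where $v$ is divergence-free and supported near one point. Any divergence-free germ can be cut off in this way. The cotangent flow is conjugated by the lift
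$$(x,\xi)\mapsto(x+\epsilon v,\ \xi-\epsilon Dv^{\mathsf T}\xi)+O(\epsilon^2).$$
In particular, passing through the support of $v$ has no effect on a trajectory whose endpoints lie outside it.

**Condition (R1).** Steps of chains preserve null sets. It therefore suffices to exclude, almost everywhere, chains $z_0,\dots,z_k$ whose base points satisfy $x_k=x_0$, with $x_0,\dots,x_{k-1}$ distinct. We may assume that the energy is nonzero.

Let $k=1$. A step to a related point can close only if $\xi$ has rational direction. A chord can close only at one of the countably many return times $t$ of $x_0$, with $|Dg_t(x_0)^{-\mathsf T}\xi|=1$. This is a null condition on $\xi$ unless $Dg_t(x_0)$ is orthogonal. Stretching excludes that case for almost every $x_0$.

Let $k\ge2$. The chain depends smoothly on $z_0$ and $\chi$. A variation near $x_{k-1}$ fixes $z_0,\dots,z_{k-2}$, and it can move $x_k$ as follows.

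- If the last step is to a related point, then $x_k=x_{k-1}+s\xi$ with $s\ne0$. An infinitesimal rotation about $x_{k-1}$ rotates $\xi$. It gives $\delta x_k=s\,\delta\xi+\xi\,\delta s\ne0$.
- If the last step is a chord, choose $v$ with $v\nparallel f$ and $[v,f]=0$ at $x_{k-1}$. Then $z_{k-1}$ is fixed to first order. Modulo $f(x_k)$, we have $\delta x_k=-Dg_t\,v(x_{k-1})\ne0$.

By transversality, for residual $\chi$ the starting points of these chains lie in countably many hypersurfaces.

**Condition (R2).** By the symmetry $\xi\mapsto-\xi$, we may take $E>0$. Rescale covectors by setting $\zeta=\xi/E$, and put $\Sigma_\zeta=\{x:f(x)\cdot\zeta=1\}$. Chords now end on the sphere of radius $|\zeta|$. We show that, among the $\zeta$ with $\min f\cdot\zeta<1<\max f\cdot\zeta$, those that are not good form an $\mathcal H^{d-1}$-null set. Eilenberg's inequality for $\zeta\mapsto|\zeta|$ then gives (R2).

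*Step 1: geometry of the level sets.* Center coordinates at a point $x\in\Sigma_\zeta$. For any homogeneous polynomial $\psi$, there is a homogeneous divergence-free $v$ of the same degree with $\zeta\cdot v=\psi$. To obtain it, correct the divergence using a component orthogonal to $\zeta$.

The leading term in the resulting variation of $f\cdot\zeta$ is $f(x)\cdot\nabla\psi$, which is an arbitrary homogeneous polynomial of one lower degree. Thus every finite jet of $f\cdot\zeta$ can be varied freely, as can its derivatives along the orbit. Transversality gives the following for residual $\chi$.

1. The pairs $(x,\zeta)$ with $f\cdot\zeta=1$ and $\nabla_x(f\cdot\zeta)=0$ form a manifold of dimension $d-1$.
2. No $\Sigma_\zeta$ contains a line segment or an orbit arc. Indeed, either would impose arbitrarily many independent equations on boundedly many unknowns.

By the first property and Eilenberg's inequality, $\Sigma_\zeta$ has only countably many critical points for $\mathcal H^{d-1}$-almost every $\zeta$. It separates the torus, so it is uncountable and has regular points.

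By the second property, it then has an open piece transverse to both $\zeta$ and $f$. Call such a piece a *patch*. The same property shows that no fixed nonzero vector is tangent to a whole patch.

*Step 2: escape.* We show that the $\zeta$ having a patch whose trajectories are all bounded forward in time lie in countably many submanifolds of codimension $2$. The backward case is identical.

By a countable covering, we may fix a flow box and a ball of values of $\zeta$ for which $\Sigma_\zeta$ crosses each orbit segment of the box once, transversally. Let $B$ be the set of these $\zeta$ for which all trajectories starting from the crossings are bounded. Fix $\zeta_0\in B$.

On a dense set of segments, stretching provides a nonzero vector $e(t)=Dg_t\,e(0)$ annihilated by all bounded covectors. If $t(\zeta)$ is the crossing time, then $\Psi(\zeta)=\zeta\cdot e(t(\zeta))$ vanishes on $B$. Implicit differentiation gives
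$$\nabla\Psi=e-\frac{e\cdot\nabla_xp}{f\cdot\nabla_xp}\,f.$$
At $\zeta_0$, this vector is tangent to $\Sigma_{\zeta_0}$ at the crossing. It is nonzero, because $\zeta_0\cdot e=0$ and $\zeta_0\cdot f=1$.

Choose a second such segment that crosses $\Sigma_{\zeta_0}$ where this vector is not tangent. The two functions $\Psi$ have independent gradients at $\zeta_0$, which proves the claim.

*Step 3: the other end.* For each remaining $\zeta$, choose a patch of entry points, reversing time if necessary. One of its trajectories is unbounded. Hence all trajectories from a smaller patch leave the closed ball.

Let $(x',\zeta')=\Phi_t(x,\zeta)$ be the first return to the sphere. It differs from the entry points $(x,\pm\zeta)$. Let $\Lambda$ be the immersed Lagrangian manifold swept out by these trajectories. If $\zeta$ is not good, every return is of one of the following types.

1. $x'\ne x$, and the return is tangent to the sphere.
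2. $x'\ne x$, and $\Lambda$ is not transverse to $\{\xi=\zeta'\}$ at the return.
3. $x'=x$.

We show that each type imposes two equations that can be varied independently while $f(x)\cdot\zeta$ stays fixed.

In types 1 and 2, the first equation is $|\zeta'|=|\zeta|$. It is varied by a linear germ $v$ at $x'$. Next take a quadratic germ for which $\zeta'\cdot v$ has Hessian $Q$. It fixes $(x',\zeta')$ and acts on tangent vectors by
$$(\delta x,\delta\xi)\mapsto(\delta x,\ \delta\xi-\epsilon Q\,\delta x).$$
This changes $\zeta'\cdot\dot\xi$ at rate $-\zeta'\cdot Qf$, which handles type 1.

For type 2, stratify Lagrangian planes by the dimension of their intersection with $\{\delta\xi=0\}$. The normal component of the variation is, up to sign, the restriction of $Q$ to that intersection. It is nonzero when $Q$ is the identity. Each stratum therefore lies locally in a hypersurface transverse to this variation.

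In type 3, the pairs $(\chi^{-1}x,t)$ describe periodic points of $f_0$ at which $f_0\ne0$. By the implicit function theorem, they lie on countably many smooth graphs $t=t_0(\chi^{-1}x)$. This first equation is varied by $t$.

For the second equation, choose $w\perp\zeta$ with $w\cdot\zeta'\ne0$. Take $v(x)=0$ and $Dv(x)=-w\zeta^{\mathsf T}$. This fixes $(x,\zeta)$ and moves $\zeta'$ at rate $(w\cdot\zeta')\zeta$. If $\zeta\cdot\zeta'\ne0$, it varies the equation $|\zeta'|=|\zeta|$. Otherwise it varies the equation $\zeta\cdot\zeta'=0$.

Now take two returns with the same $\zeta$, starting on different orbits. Their variations can be given disjoint supports. The $3d+2$ unknowns $(\zeta,x_1,t_1,x_2,t_2)$ satisfy six independent equations: the four just described and $f(x_i)\cdot\zeta=1$ for $i=1,2$. For residual $\chi$, the solutions lie in countably many manifolds of dimension $3d-4$. Their union is $\mathcal H^{3d-3}$-null.

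Each orbit meets a patch in countably many points. If $\zeta$ is not good, its fiber in this union therefore projects onto almost every pair of points in the smaller patch. That fiber has positive $\mathcal H^{2d-2}$ measure. By Eilenberg's inequality, these $\zeta$ form an $\mathcal H^{d-1}$-null set. This proves (R2) and Proposition 2. ∎
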